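\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\auc}{\mathrm{AUC}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Functional Bipartite Ranking of Pure-Jump L\'evy Paths:\\ Minimax Rates and the Gain from Local Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how well the paths of a pure-jump L\'evy process can be ranked from binary labels, when the posterior probability is Lipschitz for the $\mathcal{L}_2$ norm and neither label is rare. All rates are worst-case rates over L\'evy measures such that $\nu(|x|>r)\le r^{-\alpha}$. For $0<\alpha<2$, the minimax $\auc$ deficit based on $n$ fully observed paths is of exact order $(\log n)^{-1/\alpha-1/2}$. For centered processes and $1<\alpha<2$, \textit{local} filtering is shown to beat \textit{global} wavelet filtering by a power of the number of coefficients. A filter that selects Haar coefficients and sample values sequentially, $N$ of them on average, loses $O(N^{-1/\alpha-1/4})$ in $\auc$. No sequential choice of linear measurements made without knowledge of the posterior has a better rate. Every fixed set of $N$ Haar coefficients and sample values loses at least a constant times $N^{-1/(2\alpha)-1/2}$. Up to a logarithm, so do the first $N$ Karhunen-Lo\`eve coefficients.
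\end{abstract}

\section{Introduction}

\textit{Functional Bipartite Ranking} is the problem of ordering random curves $X=(X(t))$, on the basis of labeled examples, so that those with a positive label tend to come first. As in functional classification \cite{BBW,BBR}, the usual first step is to \textit{filter} each curve, keeping finitely many coefficients. Cl\'emen\c{c}on and Depecker \cite{CD} proposed to do this \textit{locally}: the wavelet coefficients read at a node of a ranking tree \cite{CV} depend on what has been read higher up. Their experiments suggest that this improves on a \textit{global} filter, common to all curves, especially for inputs that vary at many scales. Their bounds concern global filters only. They show that, when the posterior probability is Lipschitz, $N$ coefficients lose $O(N^{-r})$ in $\auc$, where $r$ measures the smoothness of the covariance. Two questions are left open: how much can local filtering gain on irregular curves, and how fast can one learn to rank them?

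Processes with jumps are the standard example on which nonlinear wavelet approximation beats the Karhunen-Lo\`eve (KL) expansion, see \cite{CdA,CDGO}, and \cite{FUW} for L\'evy processes. These results concern the reconstruction of a curve whose coefficients are all available. Every second-order L\'evy process has the covariance of a Brownian motion, so bounds based on the covariance do not see its jump activity $\alpha$. Quantization does: the error of an optimal codebook with $e^N$ elements is of order $N^{-1/\alpha}$ for an $\alpha$-stable process \cite{LP,AD}. Bounding the bias of a partitioning rule by this error leads to the learning rate $(\log n)^{-1/\alpha}$. Minimax rates for functional inputs have been obtained at a fixed point \cite{Mas} and under metric entropy conditions \cite{Meister}. The closest results, on the integrated risk for Lipschitz functionals, are those of Adcock, Maier and Parhi \cite{AMP} and of Liu \cite{Liu}. They deal with inputs having independent coordinates, whereas the KL coefficients of a jump process are merely uncorrelated. Classification of counting processes under a different model is studied in \cite{BCP}.

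The present paper answers both questions for pure-jump L\'evy processes, in the minimax sense over those with activity at most $\alpha$. The learning rate is $(\log n)^{-1/\alpha-1/2}$ for every $\alpha\in(0,2)$, which improves on the quantization bound by a factor $\sqrt{\log n}$. For centered processes and $\alpha\in(1,2)$, the loss of the best global Haar filter decays with exponent $1/(2\alpha)+1/2$. A local Haar filter reaches $1/\alpha+1/4$, which is optimal among all sequential linear filters designed without knowledge of the posterior. Both kinds of filter may also read sample values. The local filter is a simple threshold rule, and we do not analyze the variance-based rule of \cite{CD} itself.

Several tools are borrowed. Jumps are encoded by the \textit{wavelet tree} of text indexing \cite{GGV}, and the resulting expansion is truncated as in low-degree learning \cite{LMN,BOW}. The new point is that this encoding yields independent coordinates, each of which perturbs the path only locally. The exponent $1/4$ comes from the classical behavior of nonconvex Lipschitz functions on the discrete cube, see \cite[Chapter 1]{LT}. The lower bounds use randomly shifted partitions, in the spirit of \cite{MPX}, and a volume argument for adaptive measurements related to that in \cite{KNU}.

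Section \ref{sec:back} fixes the model. Global and local filters are compared in Section \ref{sec:filter}. Section \ref{sec:learn} describes the learning rule and states the minimax theorem. All proofs are given in the Appendices.

\section{Background}\label{sec:back}

\subsection{Probabilistic Setup}

Paths are c\`adl\`ag functions on $[0,1]$, and $\|\cdot\|$ is the norm of $\mathcal{L}_2([0,1])$. The curve $X$ has law $\mu$ and carries a label $Y\in\{-1,+1\}$. We write $\eta(x)=\PP\{Y=+1\mid X=x\}$ and $p=\EE[\eta(X)]$.

For $0<\alpha<2$, let $\mathcal{M}_\alpha$ be the set of laws of L\'evy processes with no Gaussian part, arbitrary drift, and a L\'evy measure such that
\begin{equation}\label{eq:class}
\nu(\{x:|x|>r\})\le r^{-\alpha}\quad\text{for all } r>0 .
\end{equation}
After multiplication by a constant, this covers stable and tempered stable processes of index $\alpha$, and all compound Poisson processes with bounded jumps. Similar classes are used in \cite{JR}. The model $\mathcal{P}_\alpha$ consists of the pairs $(\mu,\eta)$ where $\mu\in\mathcal{M}_\alpha$, the function $\eta:\mathcal{L}_2([0,1])\to[0,1]$ is $1$-Lipschitz, and $1/4\le p\le3/4$. For $\alpha>1$, we denote by $\mathcal{P}^0_\alpha$ the submodel in which $X$ is centered. The letters $c$ and $C$ stand for positive constants that depend on $\alpha$ only and may change from line to line.

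\subsection{Ranking Performance}

Let $(X',Y')$ be an independent copy of $(X,Y)$. The $\auc$ of a scoring function $s$ is the probability that $s(X)<s(X')$ given $(Y,Y')=(-1,+1)$, ties counting one half. Its maximum is $\auc^*=\auc(\eta)$, and symmetrization gives the standard identity (see \cite{CLV})
\begin{equation}\label{eq:deficit}
\auc^*-\auc(s)=\frac{\EE\left[|\eta(X)-\eta(X')|\,\ell_s(X,X')\right]}{2p(1-p)} .
\end{equation}
Here $\ell_s$ equals $1$ when $s$ and $\eta$ order the pair in opposite ways, $1/2$ when $s$ ties it, and $0$ otherwise. If $\ell_s>0$, then $|\eta(X)-\eta(X')|\le|\eta-s|(X)+|\eta-s|(X')$. Hence, on $\mathcal{P}_\alpha$,
\begin{equation}\label{eq:plug}
\auc^*-\auc(s)\le 6\,\EE|\eta(X)-s(X)| .
\end{equation}

\section{Wavelet-Based Filtering of Jump Processes}\label{sec:filter}

In this section, $1<\alpha<2$.

\subsection{Filters and Their Bias}

A \textit{probe} is a functional $x\mapsto\int x\,dm$, where $m$ is a finite signed measure on $[0,1]$. Wavelet coefficients, KL coefficients and sample values $x(t)$ are probes. A \textit{global filter} reads a fixed finite list of probes. A \textit{local filter} reads probes one at a time, the next probe and the decision to stop being measurable functions of the values already read. We identify a filter with the $\sigma$-field $\F$ generated by its output. Its bias is
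$$
\Delta_{\F}(\mu,\eta)=\auc^*-\sup\{\auc(s):\ s(X)\text{ is }\F\text{-measurable}\},
$$
and its worst-case bias is $\Delta_\F=\sup_{\mathcal{P}^0_\alpha}\Delta_\F(\mu,\eta)$. No restriction is placed on how the output is processed.

\subsection{Global Filtering}

A global filter $(\langle X,\varphi_k\rangle)_k$ is said to have \textit{bandwidth} at most $B$ if every $\varphi$ in the span of the $\varphi_k$'s satisfies
\begin{equation}\label{eq:band}
\|\varphi\|_\infty\le B\sup_{0\le t\le1}\Big|\int_t^1\varphi\Big| .
\end{equation}

\begin{theorem}\label{thm:global}{\sc (Global filters)} Let $1<\alpha<2$.
\begin{itemize}
\item[(i)] Every global filter made of $N\ge1$ Haar coefficients and sample values satisfies $\Delta_\F\ge c\,N^{-1/(2\alpha)-1/2}$.
\item[(ii)] For each $N$, one of these filters satisfies $\Delta_\F\le C_\epsilon N^{-1/(2\alpha)-1/2+\epsilon}$ for all $\epsilon>0$, where $C_\epsilon$ depends on $(\alpha,\epsilon)$ only.
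\item[(iii)] Every global filter of bandwidth at most $B\ge2$ satisfies $\Delta_\F\ge c\,B^{-1/2}(B\log B)^{-1/(2\alpha)}$.
\end{itemize}
Each lower bound is attained by a pair $(\mu,\eta)$ with bounded jumps that depends on $\alpha$ and on $N$ (or $B$), but not on the filter.
\end{theorem}

By the last assertion, choosing the coefficients with the help of the labels does not avoid these lower bounds.

\begin{remark}({\sc Examples.}) For a second-order L\'evy process, the KL basis consists of the normalized functions $\sin((k-1/2)\pi t)$. By Bernstein's inequality, the first $N$ of them have bandwidth at most $\pi N$. For an orthonormal wavelet basis on the interval whose scaling functions have compact support and bounded variation, integration by parts shows that the levels up to $j$ have bandwidth $O(2^j)$. Coefficients of level $j$ have variance of order $4^{-j}$. The filter of \cite{CD}, which keeps the $N$ coefficients of highest variance, therefore has bandwidth $O(N)$.
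\end{remark}

\subsection{Local Filtering}

Fix $N_0=2^J$ and set $\delta=N_0^{-1/\alpha-1/2}$. Denote by $\bar X_I$ the average of $X$ over an interval $I$.

\begin{center}{\sc The Local Haar Filter}\end{center}
\begin{itemize}
\item ({\sc Initialization.}) Read the values $X(i/N_0)$, $1\le i\le N_0$, and the first $N_0$ Haar coefficients. These give $\bar X_I$ for the dyadic cells $I$ of length $1/N_0$.
\item ({\sc Iterations.}) As long as some current cell $I=[a,b]$ satisfies
$$
\sqrt{b-a}\,\max\{|X(b)-X(a)|,\ |\bar X_I-X(a)|\}>\delta,
$$
read the Haar coefficient of $I$ and the value of $X$ at its midpoint, and replace $I$ by its two halves.
\item ({\sc Output.}) Return all the values read.
\end{itemize}

\begin{theorem}\label{thm:local}{\sc (Local filters)} Let $1<\alpha<2$.
\begin{itemize}
\item[(i)] Uniformly over $\mathcal{P}^0_\alpha$, the local Haar filter reads at most $CN_0$ probes on average, and $\Delta_\F\le CN_0^{-1/\alpha-1/4}$.
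\item[(ii)] For every $N\ge1$, there is a centered $\mu\in\mathcal{M}_\alpha$ with bounded jumps and the following property. For any local filter reading on average at most $N$ arbitrary probes under $\mu$, there is an $\eta$ such that $(\mu,\eta)\in\mathcal{P}^0_\alpha$ and $\Delta_\F(\mu,\eta)\ge c\,N^{-1/\alpha-1/4}$.
\end{itemize}
\end{theorem}

Local filtering thus improves the exponent of Theorem \ref{thm:global} by $1/(2\alpha)-1/4$, which is positive throughout the range and vanishes as $\alpha\to2$. For comparison, the covariance bound of \cite{CD} gives the exponent $1/2$ for second-order L\'evy processes.

\begin{remark}({\sc Bias \textit{vs.} distortion.}) The reconstruction error of the filter is the $\ell_2$ norm of the errors made in its cells. These errors are conditionally independent, and the ranking bias is controlled by their $\ell_4$ norm. The main difficulty is that large jumps may cancel inside a cell and escape the splitting test.
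\end{remark}

\section{Minimax Learning Rates}\label{sec:learn}

We return to the whole range $0<\alpha<2$. The learner observes $n$ independent labeled paths in full. It knows $\alpha$, but neither $\nu$ nor the drift.

\subsection{A Dictionary for Jump Paths}\label{sec:dict}

The jump sizes are independent, but changing one of them shifts all the rest of the path. Exchanging two nearby jumps of similar size is much cheaper. The construction below provides independent coordinates whose modification amounts to such exchanges. Fix an integer $N\ge2$ and set
$$
u=N^{-1/\alpha},\qquad \epsilon=\frac{2-\alpha}{4},\qquad Q=\frac{2+2/\alpha}{\alpha},\qquad \beta=\frac1{2Q}<\frac\alpha4 .
$$

\begin{enumerate}
\item ({\sc Letters.}) Shell $k\in\mathbb{Z}$ is the set of sizes $u2^{-k-1}<|x|\le u2^{-k}$. We retain the shells $-k_-\le k\le k_+$, where $k_-=\lceil Q\log_2N\rceil$ and $k_+=\lfloor\epsilon^{-1}\log_2N\rfloor$. Let $D_k\ge0$ be the least integer such that $2^{D_k}\ge N2^{-\epsilon k}$ if $k\ge0$, or $2^{D_k}\ge N2^{|k|}$ if $k<0$. Cut $[-u2^{-k},u2^{-k}]$ into $2^{D_k}$ equal intervals. A \textit{letter} is a pair made of $k$ and one of these intervals, and its \textit{value} is the midpoint. Each jump in a retained shell receives the corresponding letter. There is also a blank letter, of value $0$.

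\item ({\sc Word.}) Cut $[0,1]$ into $L$ equal slots, with $L$ large enough in terms of $(N,\alpha)$, see Appendix \ref{app:approx}. Put $\bar n_k=16N2^{\alpha k}$ for $k\ge0$ and $\bar n_k=16N2^{\beta k}$ for $k<0$. A path is \textit{regular} if it has no jump of modulus above $u2^{k_-}$, at most $\bar n_k$ jumps in each retained shell $k$, and at most one retained jump per slot. It then defines a word $W$ of length $L$. The \textit{type} of $W$ is the number of occurrences of each letter.

\item ({\sc Binary strings.}) Arrange the letters as the leaves of a binary tree. For each retained $k$, one node, labeled $(k,0)$, separates shell $k$ (first child) from the later shells and the blank (second child). Inside shell $k$, intervals are halved repeatedly, and the nodes performing the $d$-th halving are labeled $(k,d)$, $1\le d\le D_k$. For an inner node $w$, list in time order the $n_w$ slots whose letter lies below $w$. The string $B_w\in\{0,1\}^{n_w}$ has a one for each slot going to the first child. Let $m_w$ be its number of ones. Nodes with $m_w=0$ are ignored.

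\item ({\sc Skeleton.}) For $w$ labeled $(k,d)$, put
$$
\rho_{k,d}=2^{2k-\epsilon|k|+d/2},\qquad K_w=\lceil m_w/\rho_{k,d}\rceil .
$$
For $j\ge0$, cutting $B_w$ after the positions $\lfloor l\,n_w/(K_w2^j)\rfloor$, $1\le l<K_w2^j$, gives its \textit{pieces of order $j$}, some of which may be empty. Pieces of order $0$ are called \textit{blocks}. The \textit{skeleton} of $W$ is its type together with the number $s_b$ of ones in each block $b$.

\item ({\sc Functions.}) Fix a skeleton and endow the words having it with the uniform law. For a block with $s_b\ge1$, the numbers of ones in its pieces of order $j=0,1,\ldots$ generate a filtration. Let $H_{b,0}$ be the constants and $H_{b,j}$ the space of martingale differences of order $j$. Put
$$
\gamma_{b,0}=0,\qquad \gamma_{b,j}=j+\log\binom{s_b+2^j}{2^j}\quad(j\ge1),
$$
and keep the tensor products $\bigotimes_bH_{b,j_b}$ such that $\sum_b\gamma_{b,j_b}\le N$.
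\end{enumerate}

Let $V_N$ be the span, over all skeletons, of the functions kept. Each is extended by $0$ to the other skeletons and to irregular paths. This space depends on $(N,\alpha)$ only.

\begin{proposition}\label{prop:approx}{\sc (Approximation)} For $0<\alpha<2$ and $N\ge2$, we have $\dim V_N\le e^{CN}$. For every $\mu\in\mathcal{M}_\alpha$ and every $1$-Lipschitz $\eta$ with values in $[0,1]$,
$$
\inf_{v\in V_N}\EE\left[(\eta(X)-v(X))^2\right]\le CN^{-2/\alpha-1}.
$$
\end{proposition}

\subsection{The Optimal Rate}

Let $\widehat\eta_n$ be a least squares fit of $\II\{Y=+1\}$ over $V_N$, truncated to $[0,1]$. We take $N=\lfloor c\log n\rfloor$, with $c$ small enough that $\dim V_N\le\sqrt n$. When this gives $N<2$, we set $\widehat\eta_n=1/2$.

\begin{theorem}\label{thm:minimax}{\sc (Minimax rate)} For $0<\alpha<2$ and $n\ge2$,
$$
c\,(\log n)^{-1/\alpha-1/2}\le\inf_{\widehat s_n}\ \sup_{\mathcal{P}_\alpha}\ \EE\left[\auc^*-\auc(\widehat s_n)\right]\le C(\log n)^{-1/\alpha-1/2},
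$$
where the infimum runs over all learning rules. The upper bound is attained by $\widehat\eta_n$. The lower bound holds for a known, centered $\mu$ with bounded jumps, depending on $n$, even if the values $\eta(X_i)$ are revealed. The minimax risks for estimating $\eta$ in the norms of $L_1(\mu)$ and $L_2(\mu)$ have the same order.
\end{theorem}

\begin{remark}({\sc How many coefficients?}) Let $1<\alpha<2$. To bring the worst-case bias down to the minimax rate, a local filter needs of the order of $(\log n)^{(4+2\alpha)/(4+\alpha)}$ probes, and the local Haar filter achieves this. A global Haar filter needs at least $c(\log n)^{(2+\alpha)/(1+\alpha)}$.
\end{remark}

\section{Conclusion}

For pure-jump L\'evy inputs and Lipschitz posteriors, the worst-case difficulty of ranking is governed by the jump activity. We have found the minimax learning rate for $0<\alpha<2$. For $1<\alpha<2$, we have found the optimal bias of local filters and shown that it is polynomially smaller than that of the usual global filters, which gives a precise form to the advantage observed in \cite{CD}. These statements concern the class \eqref{eq:class}, and a particular member, such as a stable process, may be easier. Theorem \ref{thm:global} does not cover arbitrary global probes, such as random projections. Filtering for $\alpha\le1$ and processes with a Brownian component are not treated.

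\appendices

\section{Auxiliary Results}\label{app:aux}

Two facts are used in all lower bounds. First, translating the paths by a fixed function affects neither Lipschitz constants nor the information carried by probes, so we omit the drift that centers our processes. Second, a $1$-Lipschitz function from a set of paths to a closed interval extends to $\mathcal{L}_2([0,1])$ with the same two properties, by McShane's extension followed by truncation.

\begin{lemma}\label{lem:auc}
Let $m=\EE[\eta(X)\mid\F]$ and $0<\kappa\le1$. If $|\eta-1/2|\le a\le1/4$ and $\EE|\eta(X)-m|\ge\kappa a$, then $\Delta_\F(\mu,\eta)\ge\kappa^4a/272$.
\end{lemma}

\begin{IEEEproof}
Primes denote independent copies. Put $D=\eta(X)-\eta(X')$. By \eqref{eq:deficit} and $4p(1-p)\le1$,
$$
\Delta_\F(\mu,\eta)\ge2\,\EE\min\left\{\EE[D_+\mid\F,\F'],\ \EE[D_-\mid\F,\F']\right\}=\EE\big[\EE[|D|\mid\F,\F']-|m-m'|\big].
$$
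Let $v=\EE[|\eta(X)-m|\mid\F]\le a$. The last integrand is nonnegative, and by Jensen's inequality it is at least $v-2|m-m'|$. We have $\PP\{v\ge\kappa a/2\}\ge\kappa/2$. Cover the range of $m$ by at most $17/\kappa$ disjoint intervals of length $\kappa a/8$. By the Cauchy-Schwarz inequality, with probability at least $\kappa^3/68$ we have $v,v'\ge\kappa a/2$ and $m,m'$ in the same interval. The integrand is then at least $\kappa a/4$.
\end{IEEEproof}

\begin{lemma}\label{lem:four}
Let $Z_1,\ldots,Z_K$ be independent, with values in mutually orthogonal subspaces of a separable Hilbert space. Let $Z=\sum_iZ_i$ and let $f$ be bounded and $1$-Lipschitz. For $1\le r\le4$,
$$
\EE|f(Z)-\EE f(Z)|\le6\Big(\sum_i\EE\|Z_i\|^r\Big)^{1/r}.
$$
\end{lemma}

\begin{IEEEproof}
Condition on $(Z_i)$ and on an independent copy $(Z_i')$, and put $c_i=\|Z_i-Z_i'\|^2$. For uniform signs $\sigma$, let $\phi(\sigma)$ be the value of $f$ at the sum obtained by choosing $Z_i$ or $Z_i'$ according to $\sigma_i$. Let $\phi_0$ be a median of $\phi$. Let $g(\sigma)$ be the distance from $\sigma$ to $\{\phi\le\phi_0\}$, for the Hamming metric with weights $c_i$. By orthogonality, $(\phi-\phi_0)_+\le\sqrt g$. Since $g$ vanishes with probability at least $1/2$, the Efron-Stein inequality gives
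$$
(\EE_\sigma g)^2\le\Var_\sigma(g)\le\frac14\sum_ic_i^2 .
$$
Arguing in the same way for $(\phi_0-\phi)_+$, we obtain
$$
\EE_\sigma|\phi(\sigma)-\phi(-\sigma)|\le3\Big(\sum_i\|Z_i-Z_i'\|^4\Big)^{1/4}\le3\Big(\sum_i\|Z_i-Z_i'\|^r\Big)^{1/r}.
$$
Unconditionally, $\phi(\sigma)$ and $\phi(-\sigma)$ are independent copies of $f(Z)$. The inequalities of Jensen and Minkowski complete the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:cell}
Let $1<\alpha<2$ and $0<\lambda\le1$. Let $Z$ be a centered L\'evy process with no Gaussian part, whose L\'evy measure satisfies $\nu(|x|>r)\le\lambda r^{-\alpha}$ for all $r>0$. Let $E=\{|Z(1)|\le1,\ |\int_0^1Z|\le1\}$. Then:
\begin{itemize}
\item[(i)] $\PP(E^c)\le C\lambda$;
\item[(ii)] $\EE[\|Z\|^4\,\II\{E\}]\le C\lambda$;
\item[(iii)] there is a path $\widehat Z$, determined by $(Z(1),\int_0^1Z)$, such that $\EE\|Z-\widehat Z\|^r\le C_r$ for $1\le r<2\alpha$, where $C_r$ depends on $(\alpha,r)$ only.
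\end{itemize}
\end{lemma}

\begin{IEEEproof}
We have $\int_{|x|\le1}x^2d\nu+\int_{|x|>1}|x|\,d\nu\le C\lambda$. Doob's inequality, applied separately to the compensated small and large jumps, gives $\PP\{\sup|Z|>1\}\le C\lambda$. This proves (i).

We now use the inverse L\'evy measure representation \cite{Ros}. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. The jumps $x_i$, possibly null, have moduli
$$
J_i=\inf\{r>0:\nu(|x|>r)\le\Gamma_i\}\le(\lambda/\Gamma_i)^{1/\alpha}
$$
and conditionally independent signs. They occur at independent uniform times $T_i$. Given the first three points,
$$
Z(t)=\sum_{i\le3}x_i\II\{T_i\le t\}+bt+U(t),\qquad |b|\le\int_0^{\Gamma_3}(\lambda/\gamma)^{1/\alpha}d\gamma,
$$
where $U$ is the compensated sum of the later jumps. Its L\'evy measure is dominated by the restriction of $\nu$ to $\{|x|\le J_3\}$. The conditional fourth moment of $U(1)$ is thus at most $C(\lambda J_3^{4-\alpha}+\lambda^2J_3^{4-2\alpha})$. Put $R=\sup_t|x_3\II\{T_3\le t\}+bt+U(t)|$. By Doob's inequality,
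\begin{equation}\label{eq:R}
\EE[R^4\mid\Gamma_1,\Gamma_2,\Gamma_3]\le C\left(J_3^4+\lambda(1+\Gamma_3)^4\right).
\end{equation}

On $E$, we have $|x_1+x_2|\le\min\{2J_1,1+R\}$. Hence $Z$ differs from $x_2(\II\{T_2\le t\}-\II\{T_1\le t\})$ by at most $s=2\min\{J_1,1\}+2R$, uniformly in $t$. The constraint on $\int Z$ then forces $J_2|T_1-T_2|\le1+s$. Therefore $\|Z\|\le\sqrt{J_2(1+s)}+s$ on $E$, and
$$
\|Z\|^4\le C\left(J_2^2(1+R^2)+\min\{J_1,1\}^4+R^4\right)\quad\text{on }E .
$$
The right-hand side does not involve $T_1$. On the other hand, $\int Z$ is affine in $T_1$ with slope $-x_1$. Given everything except $T_1$, the event $E$ has probability at most $\min\{1,2/J_1\}$. Observe that
$$
J_2^2\min\{1,2/J_1\}\le2\min\{J_2,J_2^\alpha\},\qquad J_3^4\min\{1,2/J_1\}\le2J_2J_3^2 .
$$
Together with \eqref{eq:R}, this gives
$$
\EE[\|Z\|^4\II\{E\}]\le C\,\EE\left[J_2^\alpha(1+\Gamma_3)^2+J_2J_3^2+\min\{J_1,1\}^4+\lambda(1+\Gamma_3)^4\right].
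$$
The pair $(\Gamma_2,\Gamma_3)$ has density $\gamma_2e^{-\gamma_3}$ on $\{0<\gamma_2<\gamma_3\}$. The first term is at most $\lambda\EE[(1+\Gamma_3)^2/\Gamma_2]\le C\lambda$. The second is at most $C\lambda^{3/\alpha}\int_0^\infty\gamma^{2-3/\alpha}e^{-\gamma}d\gamma\le C\lambda$, because $\alpha>1$. The third is at most $\int\min\{|x|,1\}^4d\nu\le C\lambda$, and the fourth is $C\lambda$. This proves (ii).

For (iii), let $\widehat Z(t)=Z(1)\II\{\tau\le t\}$, where $\tau\in[0,1]$ makes $\int\widehat Z$ closest to $\int Z$. Put $s'=J_2+R$. The path $Z$ is uniformly within $2s'$ of $Z(1)\II\{T_1\le t\}$, so $|Z(1)|\,|\tau-T_1|\le2s'$. It follows that $\|Z-\widehat Z\|^2\le Cs'(J_1+s')$. By \eqref{eq:R}, the conditional $L_4$ norm of $s'$ is at most $C\Gamma_2^{-1/\alpha}(1+\Gamma_3)^2$. Hence
$$
\EE\|Z-\widehat Z\|^r\le C\,\EE\left[(\Gamma_1\Gamma_2)^{-r/(2\alpha)}(1+\Gamma_3)^8\right],
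$$
which is finite for $r<2\alpha$.
\end{IEEEproof}

\medskip
\noindent\textit{A least favorable process.} The following law is used for Theorems \ref{thm:local} and \ref{thm:minimax}. Let $M\ge2$ be even, $h=1/M$ and $a=M^{-1/\alpha}/7$. Under $\mu_M$, jumps occur at rate $M$ and have size $a(5+\varepsilon+V)$, where $\varepsilon$ is a uniform sign and $V$ is independent and uniform on $[-1/2,1/2]$. All sizes are below $M^{-1/\alpha}$, so \eqref{eq:class} holds.

Every increment of $X/a$ belongs to $\{0\}\cup[3.5,4.5]\cup[5.5,6.5]\cup[7,\infty)$. Let $\chi$ equal $0,-1,+1,0$ on these four sets respectively. Because of the gaps between them, $|\chi(y)-\chi(y')|\le4(y-y')^2$. For odd $i<M$, define
$$
g_i(x)=M\int_{(i-1)h}^{ih}\chi\Big(\frac{x(t+h)-x(t)}{a}\Big)dt\ \in[-1,1].
$$
The $M/2$ variables $g_i(X)$ are independent. Their common law is nondegenerate and does not depend on $(M,\alpha)$. For any two paths $x,x'$ of this process,
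$$
\|g(x)-g(x')\|_{\ell_1}\le\|x-x'\|^2/\delta_M^2,\qquad\text{where }\delta_M=\frac{a}{4\sqrt M}=\frac{M^{-1/\alpha-1/2}}{28}.
$$
Let $1\le A\le\sqrt M$, and let $F:\RR^{M/2}\to[-1,1]$ be $(2/A)$-Lipschitz for the $\ell_1$ norm. Since $\min\{1,z\}\le\sqrt z$, the function
\begin{equation}\label{eq:eta}
\eta=\frac12+\frac{\delta_M\sqrt A}{2}\,F\circ g
\end{equation}
is $1$-Lipschitz. Its values lie in $[1/4,3/4]$.

\section{Proof of Theorem \ref{thm:global}}

\textit{Assertion (i).} Let $h=1/(12N)$, $M=h^{-1/2}/2$ and $u=M^{-1/\alpha}$. Let $X$ be $u$ times a Poisson process of rate $M$. Denote by $G(x)$ the measure of $\{t\in[0,1-h]:x(t+h)-x(t)\ge2u\}$. Increments are multiples of $u$, so $|G(x)-G(x')|\le4\|x-x'\|^2/u^2$. Hence
$$
\eta=\frac12+\frac u2\sqrt{\min\{G,h\}}
$$
is $1$-Lipschitz, and $|\eta-1/2|\le a=u\sqrt h/2\le1/4$.

Each probe of the filter equals $u\sum_jg(T_j)$, where the $T_j$'s are the jump times and $g$ is piecewise affine with at most three breakpoints. Cut $[0,1]$ into $12N$ cells of length $h$. At least $7N$ of them are neither first nor last and have no breakpoint in their interior. For such a cell $I$, let $E_I$ be the following event: $I$ contains exactly two jumps, their midpoint lies in the middle half of $I$, the two neighboring cells are empty, and no other two jumps are within distance $h$. These events are disjoint, and
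$$
\PP(E_I)\ge\frac{(Mh)^2}{2}e^{-Mh}\cdot\frac34\cdot(1-2Mh-M^2h)\ge ch .
$$
Condition on $E_I$, on the midpoint and on the jumps outside $I$. The output of the filter is then fixed. The distance $z$ between the two jumps is uniform on $(0,\ell)$ for some $\ell\in[h/2,h]$, and $\eta(X)=1/2+a\sqrt{1-z/h}$. Its mean distance to any constant is at least $ca$. Summing over $I$ yields $\EE|\eta(X)-\EE[\eta(X)\mid\F]|\ge ca$. Lemma \ref{lem:auc} applies, and $a$ is of order $N^{-1/(2\alpha)-1/2}$.

\medskip
\textit{Assertion (ii).} We may assume $N\ge2$. Perform only the initialization of the local Haar filter, with $N/4<N_0\le N/2$. Its output is equivalent to the list of the pairs $(X(b)-X(a),\bar X_I-X(a))$ over the cells $I=[a,b]$. The restrictions of $X-X(a)$ to the cells are independent, and each pair depends on one restriction only. They therefore remain independent given $\F$. After rescaling as in \eqref{eq:rescale} below, each satisfies Lemma \ref{lem:cell} with $\lambda=1$. Subtract the $\F$-measurable paths $\widehat Z$ and apply Lemma \ref{lem:four} conditionally. By \eqref{eq:plug} and Jensen's inequality, $\Delta_\F\le36\,\delta\,(C_rN_0)^{1/r}$ for every $r\in[1,2\alpha)$. It remains to take $r$ close to $2\alpha$.

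\medskip
\textit{Assertion (iii).} Let $X=P+S$. Here $P$ is a Poisson process of rate $1/2$, and $S$ is an independent compound Poisson process of rate $M=KB\log B$ with $\mathcal{N}(0,\sigma^2)$ jumps, where $\sigma=(2M)^{-1/\alpha}$. Markov's inequality gives \eqref{eq:class}. Note that $M\sigma^2\to0$ as $M\to\infty$. For $K$ large in terms of $\alpha$, each of the following events thus has probability at least $15/16$:
\begin{itemize}
\item $E_1$: $\sup|S|\le1/4$;
\item $E_2$: each of the $\lceil2B\rceil$ equal cells of $[0,1]$ contains a jump time $T_j$ of $S$.
\end{itemize}
Two paths that are uniformly within $1/4$ of $\II\{T\le\cdot\}$ and $\II\{T'\le\cdot\}$ are at distance at least $|T-T'|^{1/2}/2$. Put $h=\sigma/(4B)$, $a=\sqrt h/6$ and $v(t)=a\sin(\pi t/h)$. The formula $\eta=1/2+v(T)$ is $1$-Lipschitz on such paths. Extend it with $|\eta-1/2|\le a$.

Let $\PP_t$ be the law given that $P$ has a single jump, at time $t$. For $\varphi$ in the span of the filter, put $g(t)=\int_t^1\varphi$. Under $\PP_t$ and given the $T_j$'s, the variable $\langle X,\varphi\rangle$ is Gaussian with mean $g(t)$ and variance $\sigma^2\sum_jg(T_j)^2$. By \eqref{eq:band}, $g$ is $B\|g\|_\infty$-Lipschitz. On $E_2$ we thus have $\max_j|g(T_j)|\ge\|g\|_\infty/2$, and
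$$
|g(t+h)-g(t)|\le hB\|g\|_\infty\le\frac\sigma2\Big(\sum_jg(T_j)^2\Big)^{1/2}.
$$
This holds for all $\varphi$, so the two conditional Gaussian laws of the output are at Mahalanobis distance at most $1/2$. The laws of the output under $\PP_t$ and $\PP_{t+h}$ are therefore within $1/4+1/16$ in total variation.

Let $m=\EE[\eta(X)\mid\F]$. On $E_1$, we have $|\eta(X)-m|\ge|v(T)|$ unless $m-1/2$ has the sign of $v(T)$. Since $v(t+h)=-v(t)$,
$$
\EE_t|\eta(X)-m|+\EE_{t+h}|\eta(X)-m|\ge\Big(1-\frac5{16}-\frac2{16}\Big)|v(t)| .
$$
Integrating over $t\in[0,1-h]$ gives $\EE|\eta(X)-m|\ge ca$. Lemma \ref{lem:auc} concludes the proof.

\section{Proof of Theorem \ref{thm:local}}

\textit{Assertion (i).} For a dyadic interval $I=[a,a+\ell]$ with $\ell\le1/N_0$, define
\begin{equation}\label{eq:rescale}
Z_I(t)=\frac{\sqrt\ell}{\delta}\left(X(a+\ell t)-X(a)\right),\qquad0\le t\le1 .
\end{equation}
This process satisfies the assumptions of Lemma \ref{lem:cell} with $\lambda_I=(N_0\ell)^{1+\alpha/2}$. Let $E_I$ be the corresponding event. A cell $I$ that is visited is split exactly when $E_I$ fails, and the norm of $X-X(a)$ on $I$ equals $\delta\|Z_I\|$. Summing over all these intervals,
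$$
\sum_I\lambda_I=N_0\sum_{j\ge0}2^{-j\alpha/2}\le CN_0 .
$$
By Lemma \ref{lem:cell}(i), the expected number of splits is at most $CN_0$. In particular the final partition $\Pi$ is almost surely finite.

Fix a finite dyadic partition $\pi$. The event $\{\Pi=\pi\}$ is determined by the pairs $(Z_I(1),\int Z_I)$, $I\in\pi$, and on this event the output is equivalent to the list of these pairs. The $Z_I$, $I\in\pi$, are independent. Hence, given $\F$, the path $X$ is the sum of a known step function and of independent terms supported by the cells of $\Pi$. Lemma \ref{lem:four} with $r=4$, Jensen's inequality and Lemma \ref{lem:cell}(ii) give
$$
\EE|\eta(X)-\EE[\eta(X)\mid\F]|\le6\delta\Big(\EE\sum_{I\in\Pi}\|Z_I\|^4\Big)^{1/4}\le6\delta\Big(\sum_I\EE[\|Z_I\|^4\II\{E_I\}]\Big)^{1/4}\le C\delta N_0^{1/4}.
$$
The claim follows from \eqref{eq:plug}.

\medskip
\textit{Assertion (ii).} Consider first a filter $\F_1$ that reads at most $N_1$ probes. Let $X\sim\mu_M$ with $M=KN_1$, where $K$ is a large even absolute constant.

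Call an odd index $i$ \textit{clean} if $[(i-1)h,(i+1)h]$ contains exactly one jump, and this jump is within $h/2$ of $ih$. In that case $\varepsilon_ig_i(X)\ge1/2$, where $\varepsilon_i$ is the sign attached to the jump. Indices are clean independently with probability $e^{-2}$. For $K$ large, their number $d$ is at least $M/20$ with probability at least $1/2$. Let $\mathcal{G}$ be generated by all jump times and by the sizes of the jumps not attached to a clean index.

Condition on $\mathcal{G}$, with $d\ge M/20$. The probes are affine functions of the vector $\xi=\varepsilon+V\in\RR^d$ formed by the clean jumps. By orthonormalizing, and adding probes if necessary, we may suppose that the output is $y=(\langle\xi,e_l\rangle)_{l\le N_1}$, where the $e_l$'s are orthonormal and $e_l$ depends on $y_1,\ldots,y_{l-1}$. Then $|y|\le1.5\sqrt d$. By successive applications of Fubini's theorem, the density of $y$ given $\varepsilon$ is the volume of a section of a unit cube by an affine subspace of codimension $N_1$. Ball \cite{Ball} proved that central sections of this codimension have volume at most $2^{N_1/2}$, and by Brunn's principle parallel sections are no larger.

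Put $z(y)=\EE[\varepsilon\mid\mathcal{G},y]\in[-1,1]^d$. For fixed $y$, Hoeffding's inequality shows that at most $2^de^{-d/32}$ sign vectors satisfy $\langle\varepsilon,z(y)\rangle\ge d/4$. Integrating over the ball of radius $1.5\sqrt d$ in $\RR^{N_1}$, we get
$$
\PP\{\langle\varepsilon,z(y)\rangle\ge d/4\mid\mathcal{G}\}\le e^{-d/32}(Cd/N_1)^{N_1/2}\le1/4
$$
for $K$ large. Hence $\EE[|z(y)|^2\mid\mathcal{G}]=\EE[\langle\varepsilon,z(y)\rangle\mid\mathcal{G}]\le d/2$.

When $d<M/20$, let $y$ simply be the output of $\F_1$. Let $\widetilde X$ be a conditionally independent copy of $X$ given $(\mathcal{G},y)$. If $d\ge M/20$, the signs of $X$ and $\widetilde X$ differ on average at $(d-\EE[|z(y)|^2\mid\mathcal{G}])/2\ge d/4$ clean indices. With $D=g(X)-g(\widetilde X)$, it follows that $\EE|D|^2\ge M/160$.

Now take $F(g)=\cos(\langle\omega,g\rangle/\sqrt M+\phi)$, where $\omega$ is a vector of uniform signs and $\phi$ is uniform on $[0,2\pi]$. Since $|D|^2\le2M$,
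$$
\EE_{\omega,\phi}\big(F(g(X))-F(g(\widetilde X))\big)^2=1-\prod_i\cos\frac{D_i}{\sqrt M}\ge1-e^{-|D|^2/(2M)}\ge\frac{|D|^2}{4M}.
$$
For some $(\omega,\phi)$, the variable $\Phi=F(g(X))$ therefore satisfies
$$
\EE\Var(\Phi\mid\F_1)\ge\EE\Var(\Phi\mid\mathcal{G},y)\ge1/1280 .
$$

Finally, let $N_1=2560N$, and let $\F$ read $\tau$ probes, with $\EE\tau\le N$ under $\mu_M$. Apply the above to the filter $\F_1$ obtained by stopping $\F$ after $N_1$ probes. The variable $\EE[\Phi\mid\F]\,\II\{\tau\le N_1\}$ is $\F_1$-measurable, so
$$
\EE\Var(\Phi\mid\F)\ge\EE\Var(\Phi\mid\F_1)-\PP\{\tau>N_1\}\ge1/2560 .
$$
As $|\Phi|\le1$, this gives $\EE|\Phi-\EE[\Phi\mid\F]|\ge1/5120$. Define $\eta$ by \eqref{eq:eta} with $A=\sqrt M$. Lemma \ref{lem:auc} yields $\Delta_\F(\mu_M,\eta)\ge c\,\delta_MM^{1/4}\ge cN^{-1/\alpha-1/4}$.

\section{Proof of Proposition \ref{prop:approx}}\label{app:approx}

We use the notation of Subsection \ref{sec:dict}. Fix $\theta\in(0,1/2)$, depending on $\alpha$ only, so small that
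\begin{equation}\label{eq:theta}
2\theta<\epsilon(1-\theta),\qquad3\theta<\beta,\qquad(1-\theta)(2-\epsilon)>\alpha .
\end{equation}
For positive integers $s$ and $r$, we have $\log\binom{s+r}{r}\le s\log(1+r/s)+r\log(1+s/r)$. Since $\log(1+z)\le z^t/t$ for $0<t\le1$, it follows that, for all integers $s,r\ge0$,
\begin{equation}\label{eq:binom}
\log\binom{s+r}{r}\le C\min\{s^\theta r^{1-\theta},\ s^{1-\theta}r^\theta\}.
\end{equation}

\subsection{Reduction to Uniform Words}

Shell $k$ has $\nu$-measure at most $4N2^{\alpha k}\le\bar n_k/4$, and $\bar n_k\ge8\sqrt N$ for retained shells. By the Chernoff bound, the probability that one of the $O(\log N)$ retained shells exceeds its quota is at most $Ce^{-4\sqrt N}\log N$. A jump of modulus above $u2^{k_-}$ occurs with probability at most $N^{1-\alpha Q}=u^2/N$. Two retained jumps share a slot with probability at most $(\sum_k\bar n_k)^2/L$. For $L$ large, $X$ is thus irregular with probability at most $Cu^2/N$.

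Let $q(x)$ be the value of the letter of $x$, with $q(x)=0$ in the shells $k>k_+$. In shell $k$, we have $|x-q(x)|\le u2^{-(1-\epsilon)k}/N$ for every $k\ge0$, and $|x-q(x)|\le u/N$ for $-k_-\le k<0$. Therefore
$$
\int_{|x|\le u2^{k_-}}(x-q(x))^2\,\nu(dx)\le\frac{4u^2}{N}\Big(\sum_{k\ge0}2^{(\alpha-2+2\epsilon)k}+\sum_{k<0}2^{\alpha k}\Big)\le\frac{Cu^2}{N}.
$$
By the L\'evy-It\^o decomposition, $X$ is the sum of four terms: its jumps of modulus above $u2^{k_-}$, the process $X^q(t)=\sum_{T_j\le t}q(x_j)$ built from the retained jumps, a deterministic linear function $x_0$, and a martingale whose expected squared norm is at most $Cu^2/N$.

Let $x_W(t)$ be the sum of the values of the letters $W_i$ with $i/L\le t$. On regular paths, $\|X^q-x_W\|\le L^{-1/2}\sum_k\bar n_ku2^{-k}$, which is at most $u/\sqrt N$ for $L$ large. Set $f(W)=\eta(x_0+x_W)$ on regular paths and $f=0$ elsewhere. We have shown that
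\begin{equation}\label{eq:reduce}
\EE[(\eta(X)-f)^2]\le Cu^2/N .
\end{equation}

Given regularity and the type, $W$ is uniform among the words of this type. The type fixes all the numbers $(n_w,m_w)$. The map $W\mapsto(B_w)$ is then a bijection onto the product of the sets of strings of length $n_w$ with $m_w$ ones, because the subword below $w$ is obtained by interleaving the subwords of its two children according to $B_w$. The strings are therefore independent and uniform given the type. Given the skeleton, the blocks are independent and uniform.

\subsection{Dimension}

By \eqref{eq:binom} and \eqref{eq:theta}, the logarithm of the number of types is at most
\begin{equation}\label{eq:types}
C\sum_{k\ge0}\bar n_k^{\theta}2^{(1-\theta)D_k}+C\sum_{k<0}\bar n_k^{1-\theta}2^{\theta D_k}\le CN .
\end{equation}
There are at most $2^d$ nodes labeled $(k,d)$, and their $m_w$'s sum to at most $\bar n_k$. The number of nodes with $m_w>0$ is thus at most $\sum_k\sum_{d\le D_k}\min\{2^d,\bar n_k\}$, which is also bounded by \eqref{eq:types}.

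The block counts of $w$ take at most $\binom{m_w+K_w-1}{K_w-1}$ values, and $K_w-1\le m_w/\rho_{k,d}$. The logarithm of the number of skeletons of a given type is therefore at most
\begin{equation}\label{eq:skel}
C\sum_{k\ge0}\sum_{d\ge0}\bar n_k\,\rho_{k,d}^{\theta-1}+C\sum_{k<0}\sum_{d\ge0}\bar n_k\,\rho_{k,d}^{-\theta}\le CN,
\end{equation}
again by \eqref{eq:theta}. A node $w$ has at most $1+m_w\min\{1,1/\rho_{k,d}\}$ blocks with $s_b\ge1$. By \eqref{eq:types} and \eqref{eq:skel}, the total number of such blocks is at most $CN$.

By definition, $\dim H_{b,j}\le e^{\gamma_{b,j}-j}$. For one skeleton, the dimension of the space kept is at most
$$
\sum_{(j_b)}e^{N-\sum_b\gamma_{b,j_b}}\prod_b\dim H_{b,j_b}\le e^N\prod_b\sum_{j\ge0}e^{-j}\le e^{CN}.
$$
Summing over the skeletons gives $\dim V_N\le e^{CN}$.

\subsection{Approximation Error}

Fix a skeleton. Pieces of high order have length at most $1$, so the filtration of each block eventually determines it. Hence $f$ has an orthogonal decomposition $f=\sum_{\mathbf j}f_{\mathbf j}$ along the spaces $\bigotimes_bH_{b,j_b}$. Put
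$$
I_{b,j}=\sum_{\mathbf j:\,j_b>j}\|f_{\mathbf j}\|_2^2=\frac12\,\EE\left[(f(W)-f(W'))^2\mid\text{skeleton}\right],
$$
where $W'$ is obtained by shuffling, independently and uniformly, each piece of order $j$ of the block $b$. Let $v\in V_N$ be the function obtained by keeping, on each skeleton, the terms with $\sum_b\gamma_{b,j_b}\le N$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\EE[(f-v)^2\mid\text{skeleton}]\le\frac1N\sum_{\mathbf j}\Big(\sum_b\gamma_{b,j_b}\Big)\|f_{\mathbf j}\|_2^2\le\frac1N\sum_b\sum_{j\ge0}\gamma_{b,j+1}I_{b,j}.
\end{equation}

We now average this bound given the type only. Let $b$ be a block of a node $w$ labeled $(k,d)$. The values of the letters below $w$ lie in an interval of length $\Lambda_w=4u2^{-k-d}$. Let $t_1<\cdots<t_{n_w}$ be the right endpoints of the slots below $w$. They are determined by the strings of the ancestors of $w$. So they are independent of $B_w$ and are the same for $W$ and $W'$. These slots form a uniform subset of size $n_w$, whence
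$$
\EE[t_{l+1}-t_l]=\frac{L+1}{L(n_w+1)}\le\frac1{n_w}.
$$

Let $a_l$ and $a_l'$ be the numbers of ones among the first $l$ bits of $B_w$, before and after shuffling. On $[t_l,t_{l+1})$, the letters below $w$ contribute to $x_W$ the first $a_l$ values of the first child's subword and the first $l-a_l$ values of the second child's subword. The shuffle changes neither these two subwords nor the other slots. Consequently,
$$
\|x_W-x_{W'}\|^2\le\Lambda_w^2\sum_{l<n_w}(a_l-a_l')^2(t_{l+1}-t_l).
$$
We have $a_l=a_l'$ unless $l$ is a nonfinal position of a shuffled piece. Each piece has at most $n_w/(K_w2^j)$ such positions. If the piece contains $s$ ones, the conditional mean of $(a_l-a_l')^2$ is twice a hypergeometric variance, hence at most $2s$. Moreover, \eqref{eq:binom} gives $\gamma_{b,j+1}\le Cs_b^\theta2^{(1-\theta)j}$, a bound that depends on $B_w$ only. Since $\eta$ is $1$-Lipschitz,
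\begin{equation}\label{eq:infl}
\EE[\gamma_{b,j+1}I_{b,j}\mid\text{type}]\le C\,2^{-\theta j}\,\frac{\Lambda_w^2}{K_w}\,\EE[s_b^{1+\theta}\mid\text{type}].
\end{equation}

Blocks of length at most $1$ contribute nothing to \eqref{eq:markov}. The others have length at most $2n_w/K_w$, so that $s_b$ is hypergeometric with mean $\bar s\le2\rho_{k,d}$ and second moment at most $\bar s+\bar s^2$. By H\"older's inequality,
$$
\EE[s_b^{1+\theta}\mid\text{type}]\le\bar s(1+\bar s)^\theta\le C\rho_{k,d}\,2^{\theta(2|k|+d/2)}.
$$
Sum \eqref{eq:infl} over $j$, over the $K_w$ blocks of $w$, and over the at most $2^d$ nodes with each label. We obtain
$$
\EE[(f-v)^2]\le\frac CN\sum_{k,d}2^d\,u^24^{-k-d}\,\rho_{k,d}\,2^{\theta(2|k|+d/2)}=\frac{Cu^2}{N}\sum_{k,d}2^{-(\epsilon-2\theta)|k|-(1-\theta)d/2}\le\frac{Cu^2}{N}.
$$
Together with \eqref{eq:reduce}, this proves the proposition, since $u^2/N=N^{-2/\alpha-1}$.

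\section{Proof of Theorem \ref{thm:minimax}}

\textit{Upper bound.} We use Theorem 11.3 of \cite{GKKW}. For responses in $[0,1]$, it states that truncated least squares over a linear space of dimension $K$ has mean integrated squared error at most $C_0K(1+\log n)/n$, with $C_0$ absolute, plus $8$ times the squared $L_2$ distance from the regression function to the space.

Apply it to the finitely valued covariate $W$, with one extra symbol for irregular paths. Its regression function is $\EE[\eta(X)\mid W]$. Both its distance to $V_N$ and its distance to $\eta(X)$ are at most the distance from $\eta(X)$ to $V_N$. Proposition \ref{prop:approx} therefore gives
$$
\EE\|\widehat\eta_n-\eta\|_{L_2(\mu)}^2\le C\,\frac{1+\log n}{\sqrt n}+CN^{-2/\alpha-1}\le C(\log n)^{-2/\alpha-1}.
$$
The bound on the $\auc$ deficit follows from \eqref{eq:plug}.

\medskip
\textit{Lower bound.} Take $\mu=\mu_M$, as in Appendix \ref{app:aux}. We draw $\eta$ at random. To each $\omega\in\{-1,+1\}^{M/2}$, attach a standard Gumbel variable $G_\omega$ and a uniform sign $\sigma_\omega$, all independent. For $g\in\RR^{M/2}$, put
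$$
S_\omega(g)=\langle\omega,g\rangle+G_\omega,\qquad b_\omega(g)=\min\Big\{1,\ \big(S_\omega(g)-\max_{\omega'\ne\omega}S_{\omega'}(g)\big)_+\Big\},\qquad F=\sum_\omega\sigma_\omega b_\omega .
$$
The $b_\omega$'s are $2$-Lipschitz for the $\ell_1$ norm and are positive on disjoint open sets. A segment joining two of these sets contains a zero of $F$. Hence $F$ is $2$-Lipschitz, and $|F|\le1$. Define $\eta$ by \eqref{eq:eta} with $A=1$.

Call the maximizer of $S_\omega(g)$ the \textit{winner} at $g$. By the standard property of Gumbel variables, it equals $\omega$ with probability $\pi_\omega(g)=\prod_ie^{\omega_ig_i}/(2\cosh g_i)$. By the same property,
$$
\PP\{b_\omega(g)=1\}=\frac{\pi_\omega(g)/e}{1-\pi_\omega(g)+\pi_\omega(g)/e}\ge\frac{\pi_\omega(g)}{e}.
$$
Thus $|F(g)|=1$ with probability at least $1/e$. For two independent test paths $X$ and $X'$, Jensen's inequality shows that $|F(g(X))|=|F(g(X'))|=1$ with probability at least $e^{-2}$.

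Two points $g$ and $g'$ have the same winner with probability at most
$$
\sum_\omega\sqrt{\pi_\omega(g)\pi_\omega(g')}=\prod_i\frac{\cosh((g_i+g_i')/2)}{\sqrt{\cosh g_i\cosh g_i'}} .
$$
Each factor is at most $1$, with equality only if $g_i=g_i'$. For the features of two independent paths, the mean of this product is $\varrho^{M/2}$, where $\varrho<1$ is an absolute constant. Choose the least even $M\ge2$ such that $(2n+1)\varrho^{M/2}\le e^{-2}/2$. Then $M\le C\log n$.

With probability at least $e^{-2}/2$, both test paths have $|F|=1$, and their winners differ from each other and from the winners of the $n$ training paths. This event depends only on the paths and on the $G_\omega$'s. On it, the signs of the two test winners are independent and uniform given the paths, the $G_\omega$'s, the training labels and the values $\eta(X_i)$. With conditional probability $1/2$ these signs differ. In that case $|\eta(X)-\eta(X')|=\delta_M$, and $\ell_{\widehat s_n}(X,X')$ has conditional mean $1/2$. By \eqref{eq:deficit}, the deficit of any rule, averaged over $\eta$, is at least
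$$
\frac{e^{-2}}{4}\,\delta_M\ge c\,(\log n)^{-1/\alpha-1/2}.
$$
By \eqref{eq:plug}, the same lower bound holds for estimating $\eta$ in $L_1(\mu)$, and hence in $L_2(\mu)$.

\end{document}
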